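# A Short Proof of Asymptotic Optimality of Double-Mixture Change Detection in Multistream Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several data streams are observed, and at a random time the distribution changes in an unknown subset of them, with an unknown post-change parameter. The data may be dependent and non-identically distributed. The main theorem of Tartakovsky (2018) says that the double-mixture Shiryaev rule minimizes moments of the detection delay, to first order, as the false alarm probability $\alpha$ tends to zero. We give a short, self-contained proof, which also removes the usual condition on the running maximum of the log-likelihood ratio. For a fixed prior, we obtain the full theorem with no added assumption. For priors that vary with $\alpha$, two counterexamples show that the theorem is false as printed, and we prove it under the uniformity that the original proof uses tacitly. For the pointwise risk, this uniformity is also necessary. The same argument covers the Shiryaev–Roberts rule.

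## 1. Introduction

A monitoring system with many sensors usually knows how its data behave in normal operation. It rarely knows when a disturbance will begin, which sensors it will reach, or how strong it will be. A standard response is to average the likelihood ratio over these unknowns and to raise an alarm when the average is large.

For independent observations, multistream rules were analyzed by Mei [6], Xie and Siegmund [15], Fellouris and Sokolov [2], and Chan [1]; see [3] for a recent survey. The general asymptotic theory for dependent data is due to Lai [5] and, for Shiryaev's rule [8], to Tartakovsky and Veeravalli [14]. Tartakovsky weakened its assumptions in [9], allowed an unknown parameter in [11], and treated multiple streams in [10]. The main result of [10], Theorem 5.1 there, states that the double-mixture Shiryaev rule attains the smallest possible first-order delay, $|\log\alpha|/(I+\mu)$, in all moments up to a given order. Here $I$ is the information rate of the data and $\mu$ is the tail exponent of the prior.

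The proof in [10] bounds the probability of stopping soon after the change by an inequality imported from [14]. That inequality requires control of the running maximum of the log-likelihood ratio, and false alarms are estimated separately. For the averaged risk, the argument is repeated with a truncation of the prior and three cases for its tail. The tail asymptotics of the prior then reappear in the upper bound. The later treatments known to us [12, 13] also work with the running maximum.

Our proof makes three changes.

1. We regard the whole event $\{T\le k+n\}$, false alarms included, as a test with fixed sample size. Only the terminal likelihood ratio appears, so the imported inequality, the running maximum, and the separate false alarm estimate all disappear.
2. We summarize the tail of the prior by one deterministic time $d_k$ for each change point $k$. Both delay bounds are expressed through $d_k$ and use only that the tail decreases. There is no truncation and no division into cases.
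3. We write the pointwise and averaged risks as one functional, so each bound is proved once.

The tools themselves are known. The fixed-sample inequality is the one behind the strong converse in Stein's lemma; see [4, Ch. 4]. Inequality (4.3) appears in [10]. As in [9, 10, 11], the upper bound keeps one term of the statistic and sums left-tail probabilities. We prove everything that the main theorem requires.

The statement in [10] needs one correction. It allows the prior to depend on $\alpha$, but its hypotheses take limits with $\alpha$ and the change point held fixed, whereas its proof lets them move. We make the required uniformity explicit. It is automatic for a fixed prior, and it cannot be omitted otherwise.

Section 2 describes the model and the procedures, and Section 3 the risks and assumptions. Section 4 proves the lower bound, and Section 5 completes the proof. Section 6 and the Appendix justify the correction and are not needed for the proof itself. Section 7 contains remarks.

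## 2. The model and the mixture procedures

### 2.1. The multistream model

We observe $\mathbf X(n)=(X_1(n),\dots,X_N(n))$, $n\ge1$, with natural filtration $(\mathcal F_n)$. Under $\mathsf P_\infty$, the conditional density of $\mathbf X(t)$ given the past $\mathbf X^{t-1}$ is $g$. Under $\mathsf P_{k,\mathcal B,\theta}$, it is $g$ for $t\le k$ and $f_{\mathcal B,\theta}$ for $t>k$. The set $\mathcal B$ of affected streams belongs to a class $\mathcal P$, and $\theta\in\Theta$. As in [10], the densities may depend on $t$, and $f_{\mathcal B,\theta}$ may depend on $k$. The likelihood ratio on $\mathcal F_n$ is

$$
LR_{\mathcal B,\theta}(k,n)=\prod_{t=k+1}^{n}\frac{f_{\mathcal B,\theta}(\mathbf X(t)\mid \mathbf X^{t-1})}{g(\mathbf X(t)\mid \mathbf X^{t-1})},
$$

which equals $1$ for $n\le k$.

The change point $\nu$ has prior probabilities $\pi_k>0$, $k\ge0$, with tail $\Pi_n=\sum_{k\ge n}\pi_k$. Any prior mass on negative times is included in $\pi_0$, and the corresponding delay is counted from time $0$, as in [12]. This alters neither the procedures nor their false alarm probabilities.

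### 2.2. The double-mixture procedures

Let $p_{\mathcal B}>0$ be weights summing to one, and let $W$ be a probability measure on $\Theta$. Put

$$
\Lambda(k,n)=\sum_{\mathcal B\in\mathcal P}p_{\mathcal B}\int_\Theta LR_{\mathcal B,\vartheta}(k,n)\,dW(\vartheta).
$$

The Shiryaev statistic and the Shiryaev–Roberts statistic with head start $\omega\ge0$ are

$$
S(n)=\frac1{\Pi_n}\sum_{k=0}^{n-1}\pi_k\Lambda(k,n),\qquad
R(n)=\omega\Lambda(0,n)+\sum_{k=0}^{n-1}\Lambda(k,n).
$$

For $A>0$, the two procedures are

$$
T_A=\inf\{n\ge1:S(n)\ge A\},\qquad \widetilde T_A=\inf\{n\ge1:R(n)\ge A\}.
$$

## 3. Optimality criteria and assumptions

For a stopping time $T$ with values in $\{1,2,\dots,\infty\}$, the probability of false alarm is

$$
\mathsf{PFA}(T)=\sum_{k\ge0}\pi_k\mathsf P_\infty(T\le k)=\mathsf E_\infty[\Pi_T;\,T<\infty].
$$

Let $\mathbb C(\alpha)=\{T:\mathsf{PFA}(T)\le\alpha\}$ and $a=|\log\alpha|$. The prior, the threshold, and the head start may depend on $\alpha$. Unless stated otherwise, limits are taken as $\alpha\to0$.

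Fix an arbitrary pair $(\mathcal B,\theta)$, and write

$$
\mathsf P_k=\mathsf P_{k,\mathcal B,\theta},\qquad \lambda_k(n)=\log LR_{\mathcal B,\theta}(k,k+n).
$$

Let $\mathsf P$ be a joint law of $\nu$ and the data under which the data follow $\mathsf P_k$ given $\nu=k$. We consider two cases:

- **Case (i):** $\nu$ equals a fixed integer $k\ge0$.
- **Case (ii):** $\nu$ has law $\pi$.

The risk

$$
\mathcal R^m(T)=\mathsf E[(T-\nu)^m\mid T>\nu]
$$

is the pointwise risk $\mathcal R^m_{k,\mathcal B,\theta}(T)$ in case (i) and the averaged risk $\overline{\mathcal R}^m_{\mathcal B,\theta}(T)$ in case (ii). In both cases $\mathbb C(\alpha)$ and $T_A$ are defined through $\pi$. We write $\|\cdot\|_r$ for the norm in $L^r(\mathsf P)$.

Fix $r\ge1$. The conditions on the model are as follows.

**C1.** There is $I=I_{\mathcal B,\theta}\in(0,\infty)$ such that, for every $k$, $\lambda_k(n)/n\to I$ in $\mathsf P_k$-probability as $n\to\infty$.

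**C2.** For every $J\in(0,I)$ there is a neighborhood $\Gamma$ of $\theta$ with $W(\Gamma)>0$ such that

$$
\Upsilon:=\sum_{n\ge1}n^{r-1}\sup_{k\ge0}\mathsf P_k(G_{k,n})<\infty,
\quad\text{where}\quad
G_{k,n}=\Big\{\inf_{\vartheta\in\Gamma}\log LR_{\mathcal B,\vartheta}(k,k+n)<Jn\Big\}.
$$

The conditions on the prior are as follows.

**CP1.** For each $\alpha$, $|\log\Pi_n|/n\to\mu_\alpha<\infty$ as $n\to\infty$, and $\mu_\alpha\to\mu\in[0,\infty)$.

**CP2.** $\sum_k\pi_k|\log\pi_k|^r=o(a^r)$.

**CP3.** $|\log\pi_k|=o(a)$ for every $k$.

These are the conditions of [10], with the maximal condition deleted from C1. There, CP2 is printed for the case $\mu_\alpha>0=\mu$ but invoked in every case, and we read it in that way. For a fixed prior with $\mu>0$ it is automatic, because $\pi_k$ decays exponentially and $x|\log x|^r\le C\sqrt x$ on $(0,1]$.

CP3 in case (i) and CP2 in case (ii) give the same statement:

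$$
\|\log\pi_\nu\|_r=o(a). \tag{3.1}
$$

Define

$$
D=\frac{a}{I+\mu},\qquad d_k=\min\{n\ge0:\ \Pi_{k+n}\le\alpha e^{In}\}. \tag{3.2}
$$

Thus $d_k$ is the first $n$ at which the nominal evidence $In$ from the data, plus the evidence $|\log\Pi_{k+n}|$ from the prior, reaches $a$. In particular, $d_k\le a/I+1$.

We use CP1 and C1 only through the following two properties.

**U1.** $d_\nu/D\to1$ in $\mathsf P$-probability.

**U2.** For all $t>0$ and $J>I$, $\mathsf P\{\lambda_\nu(n)>Jn\}\to0$ along $n=\lfloor ta\rfloor$.

*For a fixed prior, both follow from CP1 and C1.* Indeed, for each $k$ the sequence $In+|\log\Pi_{k+n}|$ increases and is asymptotic to $(I+\mu)n$, so $d_k\sim D$. The law of $\nu$ is fixed, so this gives U1, and C1 gives U2 by bounded convergence.

In case (i), U2 follows from C1 whatever the prior. Section 6 treats the remaining situations.

## 4. The asymptotic lower bound for moments of the delay

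**Theorem 4.1.** *Assume U1 and U2. Then, for every $t\in(0,1)$,*

$$
\sup_{T\in\mathbb C(\alpha)}\mathsf P(T\le\nu+tD)\to0. \tag{4.1}
$$

*Consequently, $\inf_{T\in\mathbb C(\alpha)}\mathcal R^m(T)\ge(1+o(1))D^m$ for every $m>0$.*

*Proof.* On $\{\lambda_k(n)\le x\}$, the density of the first $k+n$ observations under $\mathsf P_k$ is at most $e^x$ times their density under $\mathsf P_\infty$. Hence

$$
\mathsf P_k(H)\le\mathsf P_k\{\lambda_k(n)>x\}+e^x\,\mathsf P_\infty(H),\qquad H\in\mathcal F_{k+n}. \tag{4.2}
$$

For $T\in\mathbb C(\alpha)$, keeping only the terms with $k\ge j$ in $\mathsf{PFA}(T)$ gives

$$
\mathsf P_\infty(T\le j)\le\alpha/\Pi_j. \tag{4.3}
$$

Let $0<t<s$ and $n=\lfloor tD\rfloor$, and choose $J>I$ with $Jt<Is$. If $d_k\ge sD$, then $n\le d_k-1$. So (4.3) and the minimality of $d_k$ give

$$
\mathsf P_\infty(T\le k+n)\le\frac{\alpha}{\Pi_{k+d_k-1}}\le e^{-I(d_k-1)}\le e^{I-IsD}.
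$$

For these $k$, apply (4.2) with $H=\{T\le k+n\}$ and $x=Jn$. Summing against the law of $\nu$, we get

$$
\mathsf P(T\le\nu+tD,\ d_\nu\ge sD)\le\mathsf P\{\lambda_\nu(n)>Jn\}+e^{I-(Is-Jt)D}. \tag{4.4}
$$

The right side does not involve $T$, and it tends to zero by U2. Taking $t<s<1$, we also have $\mathsf P(d_\nu<sD)\to0$ by U1. This proves (4.1).

Finally, $\mathcal R^m(T)\ge(tD)^m\,\mathsf P(T>\nu+tD)$, and $t<1$ is arbitrary. ∎

## 5. First-order optimality of the two procedures

### 5.1. The Shiryaev procedure

The false alarm bounds below are those of [10]. We derive both from one likelihood ratio inequality, as is customary for e-processes; compare [7, §2].

**Lemma 5.1.** *For every prior, every $A>0$, and every $n\ge1$,*

$$
\mathsf{PFA}(T_A)\le\frac1{1+A},\qquad \mathsf P_\infty(\widetilde T_A\le n)\le\frac{\omega+n}{A}.
$$

*Proof.* For any stopping time $T$ and any $(k,\mathcal B',\vartheta)$, we have $\mathsf E_\infty[LR_{\mathcal B',\vartheta}(k,j);\,T=j]\le\mathsf P_{k,\mathcal B',\vartheta}(T=j)$. Summing over $j$ and mixing gives

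$$
\mathsf E_\infty[\Lambda(k,T);\,T<\infty]\le1.
$$

On $\{T_A<\infty\}$,

$$
(1+A)\Pi_{T_A}\le(1+S(T_A))\Pi_{T_A}=\sum_{k\ge0}\pi_k\Lambda(k,T_A).
$$

On $\{\widetilde T_A\le n\}$, we have $A\le\omega\Lambda(0,\widetilde T_A)+\sum_{k<n}\Lambda(k,\widetilde T_A)$. Integrate each inequality over its event. ∎

The next bound is non-asymptotic and applies to both procedures.

**Proposition 5.1.** *Assume C2. Let $h_k\ge0$ be numbers, and let $T$ be a stopping time such that, for all $k\ge0$ and $n\ge1$,*

$$
In\ge h_k\ \text{ and }\ \log\Lambda(k,k+n)\ge h_k\quad\Longrightarrow\quad T\le k+n. \tag{5.1}
$$

*Then, for every $J\in(0,I)$,*

$$
\|(T-\nu)^+\|_r\le\|h_\nu\|_r/J+C_J,
$$

*where $C_J<\infty$ does not depend on $T$, on $(h_k)$, or on the law of $\nu$.*

*Proof.* Take $\Gamma$ from C2, and put $c=p_{\mathcal B}W(\Gamma)$ and $M_k=(h_k+|\log c|)/J$. Outside $G_{k,n}$ we have $\Lambda(k,k+n)\ge ce^{Jn}$. So (5.1) gives

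$$
\{T>k+n\}\subset G_{k,n}\qquad\text{for positive integers }n\ge M_k. \tag{5.2}
$$

Let $\tau=(T-\nu-1)^+$. By telescoping and (5.2),

$$
\tau^r=\sum_{n\ge1}\big(n^r-(n-1)^r\big)\mathbf 1_{\{T>\nu+n\}}\le M_\nu^r+r\sum_{n\ge1}n^{r-1}\mathbf 1_{G_{\nu,n}}.
$$

Hence $\mathsf E\tau^r\le\mathsf EM_\nu^r+r\Upsilon$. Taking $r$th roots and using Minkowski's inequality proves the claim, with $C_J=1+|\log c|/J+(r\Upsilon)^{1/r}$. ∎

We can now prove the main theorem of [10].

**Theorem 5.1.** *Assume CP1, C1, and C2. If the prior depends on $\alpha$, assume also U1 in part (i), and U1 and U2 in part (ii). Let $A=A_\alpha$ satisfy $\mathsf{PFA}(T_A)\le\alpha$ and $\log A\sim|\log\alpha|$; by Lemma 5.1, $A=(1-\alpha)/\alpha$ is such a choice. Let $0<m\le r$.*

**(i)** *If CP3 holds, then for each $k\ge0$,*

$$
\inf_{T\in\mathbb C(\alpha)}\mathcal R^m_{k,\mathcal B,\theta}(T)\sim\Big(\frac{|\log\alpha|}{I_{\mathcal B,\theta}+\mu}\Big)^m\sim\mathcal R^m_{k,\mathcal B,\theta}(T_A).
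$$

**(ii)** *If CP2 holds, then*

$$
\inf_{T\in\mathbb C(\alpha)}\overline{\mathcal R}^m_{\mathcal B,\theta}(T)\sim\Big(\frac{|\log\alpha|}{I_{\mathcal B,\theta}+\mu}\Big)^m\sim\overline{\mathcal R}^m_{\mathcal B,\theta}(T_A).
$$

*The same rule $T_A$ has these properties at every pair $(\mathcal B,\theta)$ that satisfies the assumptions.*

*Proof.* By Section 3, U1, U2, and (3.1) hold in either part. Put

$$
h_k=Id_k+|\log(\alpha A/\pi_k)|. \tag{5.3}
$$

If $In\ge h_k$, then $n\ge d_k$, so $\Pi_{k+n}\le\Pi_{k+d_k}\le\alpha e^{Id_k}$. If also $\log\Lambda(k,k+n)\ge h_k$, then

$$
S(k+n)\ge\frac{\pi_k\Lambda(k,k+n)}{\Pi_{k+n}}\ge\frac{\pi_ke^{h_k}}{\alpha e^{Id_k}}\ge A.
$$

Thus $T_A$ satisfies (5.1).

The ratio $d_\nu/D$ is bounded as $\alpha\to0$, so U1 gives $\|d_\nu\|_r\sim D$. Together with (3.1) and $\log(\alpha A)=o(a)$, this yields $\|h_\nu\|_r\le(I+o(1))D$. Proposition 5.1, with $J$ arbitrarily close to $I$, now gives

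$$
\|(T_A-\nu)^+\|_r\le(1+o(1))D. \tag{5.4}
$$

Since $T_A\in\mathbb C(\alpha)$, (4.1) shows that $\mathsf P(T_A>\nu)\to1$. By Theorem 4.1 and Jensen's inequality,

$$
(1+o(1))D^m\le\inf_{T\in\mathbb C(\alpha)}\mathcal R^m(T)\le\mathcal R^m(T_A)\le\frac{\|(T_A-\nu)^+\|_r^m}{\mathsf P(T_A>\nu)}\le(1+o(1))D^m.
$$

This proves both parts. ∎

### 5.2. The Shiryaev–Roberts procedure

The same inequalities give the companion result, Theorem 5.2 of [10], under the same uniformity. Let $\bar\nu=\sum_kk\pi_k$. By Lemma 5.1, $\widetilde T_A\in\mathbb C(\alpha)$ whenever $A\ge(\omega\Pi_1+\bar\nu)/\alpha$.

**Theorem 5.2.** *In either case (i) or case (ii), assume C1, C2, and U2. Suppose that $\log(1+\omega+\bar\nu)=o(a)$ and $\log A\sim a$. Then*

$$
\mathcal R^m(\widetilde T_A)\sim(a/I)^m,\qquad 0<m\le r.
$$

*If moreover $\widetilde T_A\in\mathbb C(\alpha)$ and U1 holds with $\mu=0$, then $\mathcal R^m(\widetilde T_A)\sim\inf_{T\in\mathbb C(\alpha)}\mathcal R^m(T)$.*

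*Proof.* Let $0<t<1$, $n=\lfloor ta/I\rfloor$, and $I<J<I/t$. By (4.2) and Lemma 5.1,

$$
\mathsf P(\widetilde T_A\le\nu+n)\le\mathsf P\{\lambda_\nu(n)>Jn\}+e^{Jn}\,\frac{\omega+\mathsf E\nu+n}{A}\to0.
$$

This gives the lower bound on the risk and shows that $\mathsf P(\widetilde T_A>\nu)\to1$.

Since $R(k+n)\ge\Lambda(k,k+n)$, Proposition 5.1 applies with $h_k=\log A$. With Jensen's inequality, it gives the matching upper bound. The last assertion follows from Theorem 4.1. ∎

## 6. Priors that depend on the false alarm level

### 6.1. When the uniformity conditions hold

**Lemma 6.1.** *Assume CP1 and C1.*

**(a)** *U1 holds if $\nu/a\to0$ in probability and, for each $t>0$, $|\log\Pi_n|/n\to\mu$ along $n=\lfloor tD\rfloor$.*

**(b)** *U1 holds for the geometric priors $\Pi_n=e^{-\mu_\alpha n}$.*

**(c)** *U2 holds if the laws of $\nu$ are tight, or if the convergence in C1 is uniform in $k$.*

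*Proof.* (a) Let $n=\lfloor tD\rfloor$. For any $t'>t$, we have $n\le\nu+n\le\lfloor t'D\rfloor$ with probability tending to one. Monotonicity of $\Pi$ therefore gives $(In+|\log\Pi_{\nu+n}|)/a\to t$ in probability. This ratio is at least $1$ exactly when $d_\nu\le n$. Taking $t$ on either side of $1$ gives U1.

(b) Here $d_k=\lceil(a-\mu_\alpha k)^+/(I+\mu_\alpha)\rceil$. The variable $\mu_\alpha\nu$ is bounded in case (i), and it satisfies $\mathsf P(\mu_\alpha\nu\ge x)\le e^{-x}$ in case (ii).

(c) Under tightness, apply C1 to finitely many $k$ that carry all but an arbitrarily small mass. The uniform case is immediate. ∎

The proof in [10] uses U1 and U2 without listing them. It applies CP1 at times of order $a$, before its equation (4.10) and in (A.6). After (4.12), it asserts that $\mathsf P(\nu>\varepsilon^2a)$ and the prior average of the right-tail probabilities tend to zero. These assertions give U1, as in Lemma 6.1(a). They also give U2 at the horizons $\lfloor tD\rfloor$ with $t<1$, the only ones used in Theorem 5.1. So our proof applies whenever those steps of [10] are valid.

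Moreover, U1 cannot be weakened. The following proposition is proved in the Appendix.

**Proposition 6.1.** *In either part of Theorem 5.1, keep all the assumptions except U1. If the conclusion holds for $m=1/2$ and $m=1$, then U1 holds.*

In particular, Theorem 5.1(i) covers every instance in which part (i) of the printed theorem is true.

### 6.2. Two counterexamples

**Example 1 (both parts fail without U1).** Take any model satisfying the conditions of [10]. Put $L=\lceil\sqrt a\,\rceil$ and

$$
\Pi_n=e^{-n}\quad(n<L),\qquad \Pi_n=\alpha e^{-n}\quad(n\ge L).
$$

CP1 holds with $\mu_\alpha=\mu=1$. CP2 holds because $\pi_k\le e^{-k}$. CP3 holds because each $\pi_k$ is constant for small $\alpha$.

The deterministic rule $T\equiv L$ has $\mathsf{PFA}(T)=\Pi_L\le\alpha$, and its delay is at most $L$. Both infima in Theorem 5.1 are therefore $O(a^{m/2})$, rather than of order $a^m$.

**Example 2 (part (ii) fails without U2, even for geometric priors).** Take one stream and one parameter value. The observations are independent and normal with variance $1$, and their mean before the change is $0$. Under $\mathsf P_k$, observation $k+1$ has mean $k+1$, and all later observations have mean $1$.

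Then $\lambda_k(n)$ is $\mathcal N(v/2,v)$ under $\mathsf P_k$, where $v=(k+1)^2+n-1\ge n$. The strong law gives C1 with $I=1/2$, as well as the maximal condition of [10]. For $0<J<1/2$,

$$
\mathsf P_k\{\lambda_k(n)<Jn\}\le\mathsf P_k\{\lambda_k(n)<Jv\}\le e^{-(1/2-J)^2n/2},
$$

so C2 holds for every $r$.

Let $\Pi_n=e^{-n/a}$ and $A=(1-\alpha)/\alpha$. CP1 and U1 hold with $\mu=0$. Since $|\log\pi_k|=\log a+k/a+o(1)$, CP2 and CP3 hold too. The printed theorem thus predicts an averaged delay asymptotic to $2a$.

In case (ii), however, $\nu/a$ converges in law to a standard exponential variable. Hence $\lambda_\nu(1)/a\to\infty$ in probability. Since $S(\nu+1)\ge\pi_\nu e^{\lambda_\nu(1)}$, we get $\mathsf P(T_A>\nu+1)\to0$. The bound (5.4) did not use U2, so we may apply it with $r=2$. The Cauchy–Schwarz inequality gives

$$
\mathsf E(T_A-\nu)^+\le1+\|(T_A-\nu)^+\|_2\,\mathsf P(T_A>\nu+1)^{1/2}=o(a).
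$$

As $\mathsf P(T_A>\nu)\ge1-\alpha$, the averaged delay is $o(a)$.

## 7. Concluding remarks

1. The maximal condition that we deleted from C1 is in fact a consequence of the part that we kept. Let
$$
H=\Big\{\max_{1\le j\le n}\lambda_k(j)\ge(1+\varepsilon)In\Big\}.
$$
Under $\mathsf P_\infty$, the sequence $e^{\lambda_k(j)}$ is a nonnegative supermartingale started at $1$. Ville's maximal inequality therefore gives $\mathsf P_\infty(H)\le e^{-(1+\varepsilon)In}$. By (4.2),
$$
\mathsf P_k(H)\le\mathsf P_k\{\lambda_k(n)>(1+\varepsilon/2)In\}+e^{-\varepsilon In/2}\to0\qquad(n\to\infty).
$$

2. The stream structure enters the delay bounds only through the constant $c=p_{\mathcal B}W(\Gamma)$ in Proposition 5.1. This is why not knowing the affected streams or the parameter costs nothing to first order.

3. The unconstrained problem with a cost of delay, treated in Section 6 of [10], is a separate result and is not addressed here.

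## Appendix: Proof of Proposition 6.1

We have $\mathsf P(T_A\le\nu)\le\alpha/\pi_k\to0$ in case (i), by CP3, and $\mathsf P(T_A\le\nu)\le\alpha$ in case (ii). Put $Y=(T_A-\nu)^+/D$. The two assumed moment relations give $\mathsf E(\sqrt Y-1)^2\to0$, so $Y\to1$ in probability.

Let $1<t<s$. Inequality (4.4) did not use U1, and it gives

$$
\mathsf P(d_\nu\ge sD)\le\mathsf P(Y>t)+o(1)\to0.
$$

Now let $0<s<t<1$ and $n=\lfloor tD\rfloor$, and choose $J<I$ with $Is<Jt$. Define $M_k$ as in Proposition 5.1, with $h_k$ from (5.3). By (3.1) and $\log(\alpha A)=o(a)$, we have $(M_\nu-Id_\nu/J)/D\to0$ in probability. Hence $\mathsf P(d_\nu\le sD,\ M_\nu>n)\to0$. By (5.2) and C2,

$$
\mathsf P(d_\nu\le sD)\le\mathsf P(Y\le t)+\sup_k\mathsf P_k(G_{k,n})+o(1)\to0.
$$

These two limits prove U1. ∎
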